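# Weight Decay on Linear Layers is a Tight Semidefinite Relaxation of Mixed Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear layers placed before a ReLU layer change which functions weight decay prefers. Parkinson, Ongie, and Willett showed that the resulting $L$-layer representation cost controls the *mixed variation*, a Schatten quasi-norm built from the expected gradient outer product. This paper asks whether the cost controls anything else. We show that the cost of a collection of ReLU units is exactly the semidefinite relaxation of their mixed variation, and that the ReLU layer itself rounds this relaxation. As a result, the cost equals the largest mixed variation over all biases and input densities, up to a factor $(8\pi)^{1/L}$. For convex functions on $\mathbb R^d$ that are bounded below, the biases can be kept and the factor is $(2\pi)^{1/L}$. Both factors are optimal for every $L$, and neither depends on dimension, width, or rank. Earlier bounds leave a gap of $r^{1-2/L}$ at index rank $r$. We deduce an inverse approximation theorem for multi-index models, the exact cost of these convex functions in deep ReLU networks, and a converse on the training data at every local minimizer.

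## 1 Introduction

To describe the inductive bias of an architecture, one needs a property that every cheap function has, and one needs to know that this property makes a function cheap. For networks with $L-1$ linear layers followed by a ReLU layer, Parkinson, Ongie, and Willett [1] supplied the first half. Let $C_{f,\rho}$ be the expected gradient outer product (EGOP) of $f$ under an input density $\rho>0$. Its rank $r$ is the *index rank* of $f$. Their Theorem 4.1 bounds the representation cost $R_L$ by

$$\max\big\{\operatorname{tr}C_{f,\rho}^{1/L},\;R_2(f)^{2/L}\big\}\;\le\;R_L(f)\;\le\;r^{1-2/L}R_2(f)^{2/L}.\tag{1}$$

The trace on the left is a power of the mixed variation, and it is small only when $f$ varies mainly along a few directions. Mixed variation does not appear on the right, and the two sides can differ by the factor $r^{1-2/L}$. This leaves a basic question: **Is mixed variation all that linear layers penalize?**

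Weight decay sees neither the biases nor the input density, so any guarantee it gives must hold for all of them at once. We prove that, in this sense, the answer is yes. **Up to a factor $(8\pi)^{1/L}$, weight decay is the smallest penalty on the weights that controls mixed variation.**

The mechanism is as follows. The EGOP depends on the biases and the density only through the matrix of probabilities that pairs of units are active together. Replacing this matrix by an arbitrary correlation matrix and maximizing gives exactly the cost. Such relaxations are usually rounded with a random hyperplane. For the optimal correlation matrix, that rounding amounts to evaluating the network at a Gaussian input.

**Contributions.** This paper:

- Gives an exact formula for the cost of any collection of units at any depth, and a contraction that computes it (Theorem 3.1).
- Proves dimension-free converses to the mixed variation bound, with optimal constants (Theorems 4.1 and 4.2).
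- Finds the optimal order of mixed variation in the converse for convex bias-free networks under a fixed standard Gaussian density (Proposition 4.5).
- Applies these results to approximation by multi-index models, to deep ReLU networks, and to trained networks (Section 5).

### 1.1 Related work

**Representation costs.** Function space descriptions of $R_2$ are given in [2, 3], and a general framework for representation costs in [4]. The results closest to ours are (1) and those of Ongie and Willett [5]. The latter compute the cost for groups of mutually orthogonal units, and for $L=3$ they derive a different dual formula from nuclear norm duality. Neither [1] nor [5] bounds the cost from above by mixed variation. Nakhleh and Nowak [6] show that depth changes the path-norm cost of univariate ReLU networks by at most a factor of two. Theorem 5.2 is an exact statement in a similar spirit for multivariate convex functions.

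**Relaxation and rounding.** Hyperplane rounding is due to Goemans and Williamson [7]. Our analysis of it follows Rietz's proof of the little Grothendieck inequality [8]; see also [9, 10]. The extremal example for the constant $2\pi$ adapts Grothendieck's example of vectors spread over a sphere, described in [10]. Our fixed-point equation is a Schatten analogue of the equation for $\ell^1$ Lewis weights [11], and we solve it by the contraction method of Cohen and Peng [12]. Diakonikolas et al. [13] used the absence of cancellation in the second Hermite coefficient of a network with positive outer weights. The contribution here is to identify weight decay with a relaxation that these tools can round.

**EGOPs of trained networks.** The neural feature ansatz [14] posits that $W_1^\top W_1$ is proportional to a power of the average gradient outer product. Tansley, Massart, and Cartis [15] prove it with exponent $1/L$ for linear networks and show that it can fail with a ReLU layer. Boix-Adserà et al. [16] derive an exact first-order identity for $W_1^\top W_1$. We use a nonsmooth form of that identity in Theorem 5.3.

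### 1.2 Outline

Section 2 fixes the setting, and Section 3 derives the exact formula. Section 4 states the converses, and Section 5 gives their consequences. Section 6 discusses limitations. Proofs not given in the main text are in the appendices.

### 1.3 Notation

We write $\sigma_k(A)$ for the $k$th largest singular value of $A$ and $\|A\|_{S^q}$ for its Schatten-$q$ quasi-norm. The diagonal matrix with diagonal $a$ is $D_a$. Nonpositive powers of a positive semidefinite matrix are taken on its range and vanish on its kernel. The unit step function is $H$, and $G$ is a standard Gaussian vector in $\mathbb R^d$.

We use two standard facts [17]. Hölder's inequality states that $\|AB\|_{S^p}\le\|A\|_{S^{p_1}}\|B\|_{S^{p_2}}$ for exponents in $(0,\infty]$ with $1/p=1/p_1+1/p_2$. The Löwner–Heinz inequality states that $0\preceq A\preceq B$ implies $A^\beta\preceq B^\beta$ for $0\le\beta\le1$.

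## 2 Problem Formulation

Let $\mathcal X$ be $\mathbb R^d$ or a bounded convex set with nonempty interior. The class $\mathcal N_2(\mathcal X)$ consists of the functions on $\mathcal X$ of the form

$$h_{W,a,b}(x)=\sum_{k=1}^K a_k[w_k^\top x+b_k]_++c,$$

with $K$ arbitrary. The constant $c$ is suppressed in the notation. For $L\ge2$, an $L$-layer network $\theta$ factors the inner weights as $W=W_{L-1}\cdots W_1$ and pays

$$C_L(\theta)=\tfrac1L\Big(\|a\|^2+\sum_{i=1}^{L-1}\|W_i\|_F^2\Big).$$

The representation cost $R_L(f)$ is the infimum of $C_L(\theta)$ over networks that equal $f$ on $\mathcal X$.

Put $M=D_aW$, with rows $m_k=a_kw_k$. We discard units with $m_k=0$ and ignore the trivial case in which none remain. By [1, Lemmas 2.1 and A.1] and their proofs, the infimum of $C_L$ over positive rescalings of the units and factorizations of the inner matrix is

$$\Phi_L(M)=\inf_{\lambda>0,\ \|\lambda\|=1}\|D_\lambda^{-1}M\|_{S^{2/(L-1)}}^{2/L}.\tag{2}$$

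Moreover, $R_L(f)$ is the infimum of $\Phi_L(D_aW)$ over parameterizations of $f$.

For a probability density $\rho$ on $\mathcal X$, the EGOP and the mixed variation of order $q$ are

$$C_{f,\rho}=\mathbb E_{X\sim\rho}\big[\nabla f(X)\nabla f(X)^\top\big],\qquad \mathcal{MV}_\rho(f,q)=\|C_{f,\rho}^{1/2}\|_{S^q}.$$

We put mixed variation on the scale of $R_L$ by writing

$$V_L(f,\rho)=\mathcal{MV}_\rho(f,\tfrac2L)^{2/L}=\operatorname{tr}C_{f,\rho}^{1/L},\qquad V_L^*(f)=\sup_\rho V_L(f,\rho).$$

Requiring $\rho>0$, as in [1], does not change the supremum, because gradients are bounded and any density can be mixed with a positive one.

## 3 The cost as a semidefinite relaxation

Let $\chi(x)\in\{0,1\}^K$ record which units are active at $x$. Then $\nabla f=M^\top\chi$ almost everywhere, so

$$C_{f,\rho}=M^\top\,\mathbb E[\chi\chi^\top]\,M.$$

Call a $K\times K$ matrix $\Gamma$ *feasible* if $\Gamma\succeq0$ and $\Gamma_{kk}\le1$ for all $k$. The proof of the mixed variation bound in [1] uses only that $\mathbb E[\chi\chi^\top]$ is feasible. Maximizing over all feasible matrices turns that bound into an identity.

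**Theorem 3.1 (Exact formula).** *Let $L\ge2$. There is a unique $P\succeq0$ whose range is the row space of $M$ and which satisfies*

$$P^{L-1}=\sum_k\frac{m_km_k^\top}{c_k},\qquad c_k=(m_k^\top P^{2-L}m_k)^{1/2}.\tag{3}$$

*For this matrix,*

$$\Phi_L(M)=\operatorname{tr}P=\max_{\Gamma\ \mathrm{feasible}}\operatorname{tr}\big[(M^\top\Gamma M)^{1/L}\big].\tag{4}$$

*Proof.* Work on the row space of $M$. With $S=P^{L-1}$ and $\beta=\frac{L-2}{L-1}$, equation (3) reads $S=T(S)$, where

$$T(S)=\sum_k(m_k^\top S^{-\beta}m_k)^{-1/2}\,m_km_k^\top.$$

The map $T$ preserves the positive definite cone. This cone is complete in the Thompson metric $\min\{t:e^{-t}S'\preceq S\preceq e^tS'\}$. If $S\preceq e^tS'$, then $S^{-\beta}\succeq e^{-\beta t}S'^{-\beta}$ by Löwner–Heinz, so $T(S)\preceq e^{\beta t/2}T(S')$. Thus $T$ is a contraction with ratio $\beta/2<1/2$, and it has a unique fixed point.

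Define the unit vectors $u_k=P^{1-L/2}m_k/c_k$. Multiplying (3) by $P^{2-L}$ and taking traces gives the first identity below. Multiplying it by $P^{1-L/2}$ gives the second:

$$\sum_kc_k=\operatorname{tr}P,\qquad\sum_km_ku_k^\top=P^{L/2}.\tag{5}$$

For feasible $\Gamma$ and any unit vector $\lambda>0$, Hölder's inequality gives

$$\|\Gamma^{1/2}M\|_{S^{2/L}}\le\|\Gamma^{1/2}D_\lambda\|_F\,\|D_\lambda^{-1}M\|_{S^{2/(L-1)}}\le\|D_\lambda^{-1}M\|_{S^{2/(L-1)}}.$$

Hence $\operatorname{tr}[(M^\top\Gamma M)^{1/L}]\le\Phi_L(M)$.

The Gram matrix $\Gamma=(u_j^\top u_k)$ is feasible, and $M^\top\Gamma M=P^L$ by (5). It therefore attains the value $\operatorname{tr}P$. Finally, take $\lambda_k^2=c_k/\operatorname{tr}P$. Then $M^\top D_\lambda^{-2}M=(\operatorname{tr}P)P^{L-1}$, and the objective in (2) also equals $\operatorname{tr}P$. ∎

Each application of $T$ takes one eigendecomposition and at least halves the Thompson distance to the solution. So $\Phi_L$ is easy to compute, although the quasi-norm in (2) is nonconvex for $L\ge4$. In many cases the infimum over parameterizations can also be removed.

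**Corollary 3.2.** *Suppose the hyperplanes $\{w_k^\top x+b_k=0\}$ are distinct and meet the interior of $\mathcal X$. Then $R_L(h_{W,a,b})=\Phi_L(D_aW)$.*

## 4 Converses to the mixed variation bound

We now ask how much of the maximum in (4) can be realized by actual activation patterns. The proofs are in Appendix B.

### 4.1 Arbitrary networks

**Theorem 4.1 (Sharp converse).** *For every domain $\mathcal X$, every $L\ge2$, and all weights $W,a$,*

$$\sup_bV_L^*(h_{W,a,b})\;\le\;\Phi_L(D_aW)\;\le\;(8\pi)^{1/L}\sup_bV_L^*(h_{W,a,b}).$$

*For each $L$, the constants $1$ and $(8\pi)^{1/L}$ are the best that hold in all dimensions.*

Suppose a penalty $\Psi(W,a)$ bounds $V_L(h_{W,a,b},\rho)$ for all $b$ and $\rho$. The theorem forces $\Psi\ge(8\pi)^{-1/L}\Phi_L$, which is the minimality claimed in the introduction. The factor is below $3$ at $L=3$ and below $1.5$ at $L=9$, and it tends to one with depth. By contrast, the worst-case gap in (1) grows with depth.

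### 4.2 Convex functions

The biases in Theorem 4.1 are needed to stop units of opposite sign from cancelling. Call a network *positive* if all $a_k>0$. The functions with a positive parameterization are exactly the convex members of $\mathcal N_2(\mathbb R^d)$ that are bounded below (Lemma B.2). For these functions the converse holds without changing the biases.

**Theorem 4.2 (Convex functions).** *Let $f\in\mathcal N_2(\mathbb R^d)$ be convex and bounded below, and let $L\ge2$. Every positive parameterization of $f$ satisfies $R_L(f)=\Phi_L(D_aW)$, and*

$$R_L(f)^{L/2}=\sqrt{2\pi}\,\sup_{A\ \mathrm{invertible}}\big\|\mathbb E[\nabla f(AG)\,G^\top]\big\|_{S^{2/L}}.\tag{6}$$

*Moreover,*

$$V_L^*(f)\le R_L(f)\le(2\pi)^{1/L}V_L^*(f).\tag{7}$$

*For each $L$, the constants in (7) are the best that hold in all dimensions.*

Formula (6) is exact and makes no reference to weights.

A parameterization of an arbitrary $f$ is the same as a pair of positive networks $g,h$ with $f=g-h$. Since $\Phi_L$ is unchanged when rows of $M$ change sign, the cost of that parameterization is $R_L(g+h)$, computed on $\mathbb R^d$. Applying (7) to $g+h$ describes $R_L$ on the whole class.

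**Corollary 4.3.** *For $f\in\mathcal N_2(\mathcal X)$, let $J_L(f)$ be the infimum of $V_L^*(g+h)$ over convex, bounded-below $g,h\in\mathcal N_2(\mathbb R^d)$ with $f=g-h$ on $\mathcal X$. Here $V_L^*$ ranges over densities on $\mathbb R^d$. Then*

$$J_L(f)\le R_L(f)\le(2\pi)^{1/L}J_L(f).$$

### 4.3 Neither supremum can be dropped

**Example 4.4 (Fixed biases).** On $\mathbb R^d$, let

$$f(x)=\sum_{i=1}^d\sum_{j=1}^N(-1)^{j-1}[x_i-j]_+.$$

The matrix $P=N^{2/L}I$ solves (3), so Corollary 3.2 gives $R_L(f)=dN^{2/L}$. Since $\nabla f\in[0,1]^d$, every density satisfies $V_L(f,\rho)\le d^{1-1/L}(\operatorname{tr}C_{f,\rho})^{1/L}\le d$. Thus $R_L/V_L^*$ is unbounded. For $N\ge d^{L/2}$, the whole lower bound in (1) falls short of $R_L(f)$ by the factor $d^{1-2/L}$.

If the density is fixed instead, a converse survives for convex bias-free networks, but at a different order.

**Proposition 4.5 (Fixed density).** *Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, and let $f$ be a positive network with $b=0$. Then*

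$$\mathcal{MV}_\gamma\big(f,\tfrac2L\big)\le R_L(f)^{L/2}\le\sqrt{2\pi}\;\mathcal{MV}_\gamma\big(f,\tfrac1{L-1}\big).$$

*For every $q>\frac1{L-1}$, the ratio $R_L(f)^{L/2}/\mathcal{MV}_\gamma(f,q)$ is unbounded over such $f$ and $d$.*

The two orders agree only at $L=2$. Once there is an extra linear layer, the standard Gaussian no longer detects the whole cost.

## 5 Consequences for the inductive bias

In this section $\mathcal X=\mathbb R^d$. The proofs are in Appendix C.

### 5.1 Low cost and approximation by multi-index models

Define

$$e_k(f)=\min_{\dim\mathcal T\le k}\ \operatorname*{ess\,sup}_x\ \operatorname{dist}(\nabla f(x),\mathcal T),$$

where $\mathcal T$ ranges over subspaces. If $\Pi$ is the orthogonal projector onto an optimal $\mathcal T$, then the $k$-index model $f(\Pi x)$ is within $e_k(f)\|x\|$ of $f(x)$.

**Theorem 5.1 (Direct and inverse approximation).** *Let $f\in\mathcal N_2(\mathbb R^d)$ have index rank $r\ge1$, and set*

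$$\mathcal E_L(f)=\Big(\sum_{k=0}^{r-1}e_k(f)^{2/(L-1)}\Big)^{(L-1)/L},\qquad\Lambda_r=\sum_{k=1}^r\frac1k.$$

*Then $\mathcal E_L(f)\le R_L(f)$. If $f$ is convex and bounded below, then also*

$$R_L(f)\le(2\pi L\Lambda_r)^{1/L}\,\mathcal E_L(f).$$

*For all $r$ and $L$, some convex, bounded-below $f$ of index rank $r$ has $R_L(f)\ge(\Lambda_r/2)^{1/L}\mathcal E_L(f)$.*

For these convex functions, the errors $e_k$ therefore determine the cost up to a factor of order $(\log r)^{1/L}$. The last statement shows that this order is optimal.

### 5.2 Only the layers before the first ReLU set the order

Experiments in [1, Appendix H.2] suggest that extra ReLU layers do not act as extra linear layers do. For convex functions this can be made exact.

For $2\le\ell\le L$, consider $L$-layer networks in which a bias and a ReLU follow each of $W_{\ell-1},\dots,W_{L-1}$ and no earlier layer. Let $R_{L,\ell}$ be their representation cost under $C_L$. Thus $R_{L,L}=R_L$, and $R_{L,2}$ is the cost for ordinary deep ReLU networks.

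**Theorem 5.2 (Deep ReLU networks).** *If $f\in\mathcal N_2(\mathbb R^d)$ is convex and bounded below, then*

$$R_{L,\ell}(f)=R_\ell(f)^{\ell/L}.$$

*In particular, $R_{L,\ell}(f)^{L/2}$ lies between $1$ and $\sqrt{2\pi}$ times $\sup_\rho\mathcal{MV}_\rho(f,2/\ell)$.*

An ordinary ReLU network of any depth thus ranks these functions exactly as a shallow network does.

### 5.3 Trained networks satisfy a converse on their own data

At a local minimizer, the residuals can play the role of the Gaussian vector in the rounding. This gives a converse with the network's own biases, signs, and training inputs. The price is a factor that depends on the regularization strength.

**Theorem 5.3 (Local minimizers).** *Let $\|x_i\|\le1$ and $\eta>0$. At any fixed widths, let $\theta$ be a local minimizer of*

$$\frac1n\sum_{i=1}^n(f_\theta(x_i)-y_i)^2+\eta\,C_L(\theta)$$

*over the networks of Section 2, with $W_1\ne0$. Write $f=f_\theta$, let $\mathrm{MSE}$ denote the first term, and put*

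$$\kappa=L^2\,\mathrm{MSE}\;\|W_1\|_{op}^{2L-4}/\eta^2.$$

*Then $W_1^\top W_1$ is the matrix $P$ of Theorem 3.1, and $C_L(\theta)=\Phi_L(M)$. Moreover, there are Clarke subgradients $g_i\in\partial f(x_i)$ such that $\hat C=\frac1n\sum_ig_ig_i^\top$ satisfies*

$$\operatorname{tr}\hat C^{1/L}\le R_L(f)\le C_L(\theta)\le\kappa^{1/L}\operatorname{tr}\hat C^{1/L}$$

*and*

$$\big\|\hat C^{1/L}-W_1^\top W_1\big\|_{S^1}\le\frac{2\log\kappa}{L}\,\|W_1\|_F^2.$$

By (5), $\|W_1\|_{op}^L\le\sum_k\|m_k\|$. Hence $\kappa$ is at most polynomial in $L$, $1/\eta$, the training error, and the path norm $\sum_k\|m_k\|$. The last inequality is an approximate neural feature ansatz with exponent $1/L$. It is informative once $L$ is large compared with $\log\kappa$.

## 6 Discussion, Limitations, and Future Directions

Mixed variation was introduced as one quantity that linear layers control. Our results show that, up to sharp constants, it accounts for the entire cost. Weight decay replaces a maximum over activation patterns by a maximum over correlation matrices, and the loss from doing so vanishes with depth.

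The results have three limitations. First, Theorem 4.2 is proved on $\mathbb R^d$ and uses Gaussians wide enough to cross every unit's hyperplane. On bounded domains, our converses are Theorem 4.1 and Corollary 4.3. Second, Theorem 5.2 concerns exact representation on $\mathbb R^d$, so it does not rule out deep networks fitting finite samples more cheaply. Third, we do not analyze training dynamics or report experiments.

Two questions remain open. We do not know the optimal order in the converse when the density is fixed and the biases are free. We also do not know whether the factor $\kappa$ in Theorem 5.3 can be made independent of $\eta$ for natural data distributions.

## A Proof of Corollary 3.2

Let $M'$, with rows $m_j'$, come from another parameterization of the same function. Let $I_k$ index its units whose hyperplane is $\{w_k^\top x+b_k=0\}$. The sets $I_k$ are disjoint.

Choose a point of this hyperplane in the interior of $\mathcal X$ that lies on no other hyperplane of either network. Comparing the jump of the gradient there gives $m_k=\sum_{j\in I_k}\pm m_j'$. Hence $M=QM'$, where each column of $Q$ has at most one nonzero entry, equal to $\pm1$.

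If $\Gamma$ is feasible, then so is $Q^\top\Gamma Q$, and $M'^\top Q^\top\Gamma QM'=M^\top\Gamma M$. By (4), $\Phi_L(M')\ge\Phi_L(M)$. ∎

## B Proofs of Results in Section 4

### B.1 Preliminaries

**Lemma B.1.** *Let $Y,\xi$ be square-integrable random vectors with $\mathbb E[\xi\xi^\top]\preceq I$, and let $B=\mathbb E[Y\xi^\top]$. Then $\mathbb E[YY^\top]\succeq BB^\top$.*

*Proof.* For any $v$ and any unit vector $u$, Cauchy–Schwarz gives $(v^\top Bu)^2\le\mathbb E[(v^\top Y)^2]$. Maximize over $u$. ∎

**Lemma B.2.** *A function in $\mathcal N_2(\mathbb R^d)$ has a positive parameterization if and only if it is convex and bounded below.*

*Proof.* A positive network is clearly convex and bounded below. Conversely, use $[t]_+=(|t|+t)/2$ to write

$$f(x)=\sum_k\alpha_k|w_k^\top x+b_k|+v^\top x+c$$

with distinct hyperplanes and $\alpha_k\ne0$. Convexity at a generic point of each hyperplane gives $\alpha_k>0$.

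Boundedness below along rays gives $|v^\top x|\le\sum_k\alpha_k|w_k^\top x|$ for all $x$. The right side is the support function of $\sum_k[-\alpha_kw_k,\alpha_kw_k]$, so $v=\sum_k\tau_k\alpha_kw_k$ with $|\tau_k|\le1$. Now apply

$$|t|+\tau t=(1+\tau)[t]_++(1-\tau)[-t]_+$$

to each term and adjust $c$. ∎

We also use two Gaussian facts. For a unit vector $u$ and any measurable $\varphi$ with values in $[0,1]$,

$$\mathbb E[H(u^\top G)G]=\frac u{\sqrt{2\pi}},\qquad\|\mathbb E[\varphi(G)G]\|\le\frac1{\sqrt{2\pi}}.\tag{8}$$

The second holds because $\varphi(G)\,v^\top G\le[v^\top G]_+$ for every unit vector $v$.

Below, $A_0$ denotes the invertible symmetric matrix equal to $P^{1-L/2}$ on the range of $P$ and to the identity on its kernel. It satisfies

$$A_0w_k=\frac{c_k}{a_k}\,u_k.\tag{9}$$

### B.2 The inequalities in Theorem 4.1

The left inequality follows from (4), because $\mathbb E[\chi\chi^\top]$ is feasible.

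For the right inequality, let $s_k=\operatorname{sign}a_k$. Choose interior points $p_+,p_-$ of $\mathcal X$ with $w_k^\top(p_+-p_-)\ne0$ for all $k$. Set $b_k=-w_k^\top p_{s_k}$ and $f=h_{W,a,b}$. Thus the hyperplanes of the positive units meet at $p_+$, and those of the negative units meet at $p_-$.

Let $s$ be a uniform random sign independent of $G$, and for $t>0$ let

$$X_t=p_s+t\,s\,A_0G.$$

By (9), a unit with $s_k=s$ is active at $X_t$ exactly when $u_k^\top G>0$. For a unit with $s_k\ne s$, the preactivation tends to the nonzero number $w_k^\top(p_s-p_{-s})$ as $t\to0$. Hence, almost surely,

$$\nabla f(X_t)\to Y:=\sum_{k:\,s_k=s}H(u_k^\top G)\,m_k+z_s,$$

where $z_+$ and $z_-$ are deterministic. By (8) and (5),

$$\mathbb E[YG^\top]=\frac1{2\sqrt{2\pi}}\sum_km_ku_k^\top=\frac{P^{L/2}}{\sqrt{8\pi}}.$$

Lemma B.1 gives $\mathbb E[YY^\top]\succeq P^L/(8\pi)$.

Let $\rho_t$ be the density of $X_t$ conditioned on $X_t\in\mathcal X$. This event has probability tending to one, and gradients are bounded, so $C_{f,\rho_t}\to\mathbb E[YY^\top]$. Therefore

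$$V_L^*(f)\ge(8\pi)^{-1/L}\operatorname{tr}P=(8\pi)^{-1/L}\Phi_L(M).\qquad∎$$

### B.3 The formula and inequalities in Theorem 4.2

Let $F$ denote the right side of (6). For any parameterization of $f$, with any signs,

$$\sqrt{2\pi}\,\mathbb E[\nabla f(AG)G^\top]=\sum_km_ky_k^\top,\qquad y_k=\sqrt{2\pi}\,\mathbb E[H(w_k^\top AG+b_k)G].$$

By (8), $\|y_k\|\le1$, so the Gram matrix of the $y_k$ is feasible. Then (4) gives $F\le\Phi_L(M)^{L/2}$. Taking the infimum over parameterizations gives $F\le R_L(f)^{L/2}$.

Now take a positive parameterization and $A=tA_0$. By (9) and (8), $y_k\to u_k$ as $t\to\infty$. Hence

$$F\ge\|P^{L/2}\|_{S^{2/L}}=\Phi_L(M)^{L/2}\ge R_L(f)^{L/2}.$$

This proves (6) and the equality $R_L(f)=\Phi_L(M)$.

Lemma B.1 with $Y=\nabla f(AG)$ and $\xi=G$ gives $V_L^*(f)\ge(F^2/2\pi)^{1/L}$, which is the right inequality in (7). The left inequality follows from (4). ∎

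### B.4 Optimality of the constants

A single unit, with $\rho$ supported where it is active, attains the constant $1$ in both theorems.

**The constant $2\pi$.** Let $O_1,O_2,\dots$ be independent Haar-distributed orthogonal $d\times d$ matrices, and put

$$g_N(x)=\frac1{2N}\sum_{i=1}^N\|O_ix\|_1=\alpha\sum_k[v_k^\top x]_+.$$

Here $\alpha=1/(2N)$, and the $v_k$ are the rows of the $O_i$ together with their negatives. Since $\alpha\sum_kv_kv_k^\top=I$, the matrix $P=I$ solves (3). Thus $R_L(g_N)=d$ on $\mathbb R^d$.

The $g_N$ are uniformly Lipschitz in $N$. By the law of large numbers, almost surely

$$g_N(x)\to\mu_d\|x\|\quad\text{uniformly on the unit sphere},\qquad\mu_d=\frac d{\sqrt{2\pi}\,\mathbb E\|G\|}.\tag{10}$$

Fix such a realization. Choose $N$ so that $g_N(x)\le\omega\|x\|$ for all $x$, where $\omega=(1+1/d)\mu_d$. Note that $\omega^2/d\to1/(2\pi)$ as $d\to\infty$.

The zonotope $Z=\sum_k[0,\alpha v_k]$ has support function $g_N$, so it lies in the ball of radius $\omega$. It contains every gradient of $g_N$. Hence $\operatorname{tr}C_{g_N,\rho}\le\omega^2$ for all $\rho$, and

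$$V_L^*(g_N)\le d^{1-1/L}\omega^{2/L}=(1+o(1))(2\pi)^{-1/L}d.$$

**The constant $8\pi$.** Add a copy of each unit with outer weight $-\alpha$. Now $P=4^{1/L}I$ solves (3), so $\Phi_L=4^{1/L}d$. For arbitrary biases $b_k,b_k'$, the resulting network has gradient

$$\nabla f(x)=\alpha\sum_k\big[H(v_k^\top x+b_k)-H(v_k^\top x+b_k')\big]v_k.$$

If $b_k\ge b_k'$, the bracket lies in $\{0,1\}$ for all $x$. Otherwise it lies in $\{-1,0\}$ for all $x$. Hence $\nabla f(x)\in Z-z$, where $z=\alpha\sum_{k:\,b_k<b_k'}v_k\in Z$.

It follows that $\|\nabla f\|\le2\omega$ and that $\nabla f$ is within $\omega$ of the span of $z$. For every $\rho$, the top eigenvalue of $C_{f,\rho}$ is therefore at most $4\omega^2$, and the others sum to at most $\omega^2$. Since $L\ge2$,

$$V_L^*(f)\le(4\omega^2)^{1/L}+d^{1-1/L}\omega^{2/L}=(1+o(1))(2\pi)^{-1/L}d,$$

uniformly in the biases and the domain. So the ratio in Theorem 4.1 tends to $(8\pi)^{1/L}$. ∎

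### B.5 Proof of Proposition 4.5

The left inequality is part of (1). For the right one, normalize $\|w_k\|=1$ and let $B=\sum_ka_kw_kw_k^\top$. By (8), $\mathbb E[\nabla f(G)G^\top]=B/\sqrt{2\pi}$. Lemma B.1 then gives $C_{f,\gamma}\succeq B^2/(2\pi)$.

Take $\lambda_k^2=a_k/\operatorname{tr}B$ in (2). Then $M^\top D_\lambda^{-2}M=(\operatorname{tr}B)B$, so

$$R_L(f)^L\le\|B\|_{S^1}\|B\|_{S^{1/(L-1)}}\le\|B\|_{S^{1/(L-1)}}^2\le2\pi\,\mathcal{MV}_\gamma\big(f,\tfrac1{L-1}\big)^2.$$

For optimality, fix $q>1/(L-1)$ and $d>3$. Put $\varepsilon^2=d^{-1/q}$, $D=\operatorname{diag}(1,1,1,\varepsilon,\dots,\varepsilon)$, and $\psi(x)=\|Dx\|$.

By (10), the positive bias-free networks $g_N(Dx)/\mu_d$ converge to $\psi$. They are convex and uniformly Lipschitz, so their gradients converge boundedly almost everywhere. Their EGOPs therefore converge under any fixed density. Since $R_L\ge V_L(\cdot,\rho)$, it suffices to show that $\mathcal{MV}_\gamma(\psi,q)$ stays bounded as $d\to\infty$, while $V_L(\psi,\rho)\to\infty$ for a suitable $\rho$.

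By symmetry, $C_{\psi,\gamma}$ is diagonal. Its first three entries are at most $1$. The others are at most

$$\varepsilon^4\,\mathbb E\big[(G_1^2+G_2^2+G_3^2)^{-1}\big]=\varepsilon^4.$$

Thus $\mathcal{MV}_\gamma(\psi,q)^q\le3+d\varepsilon^{2q}=4$.

Now let $\rho$ be the density of $D^{-1}G$. Since $\nabla\psi(D^{-1}G)=DG/\|G\|$, we have $C_{\psi,\rho}=D^2/d$. Hence

$$V_L(\psi,\rho)\ge(d-3)\,d^{-(1+1/q)/L},$$

which tends to infinity because $1+1/q<L$. ∎

## C Proofs of Results in Section 5

### C.1 Proof of Theorem 5.1

**Direct bound.** For any parameterization and any unit vector $\lambda>0$,

$$\nabla f=(D_\lambda^{-1}M)^\top D_\lambda\chi,\qquad\|D_\lambda\chi\|\le1.$$

Let $\mathcal T$ be the span of the top $k$ right singular vectors of $D_\lambda^{-1}M$. This choice shows that $e_k(f)\le\sigma_{k+1}(D_\lambda^{-1}M)$. By (2), $\mathcal E_L(f)\le R_L(f)$.

**Inverse bound.** Fix $\rho$, and let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $C_{f,\rho}$. They vanish beyond index $r$. If $\Pi$ projects onto an optimal subspace for $e_{k-1}$, then

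$$\sum_{j\ge k}\nu_j\le\operatorname{tr}\big[(I-\Pi)C_{f,\rho}\big]\le e_{k-1}(f)^2.$$

Copson's inequality [18, Theorem 345] states that, for $0<p<1$ and nonnegative $\nu_j$,

$$p^p\sum_k\nu_k^p\le\sum_k\Big(\frac1k\sum_{j\ge k}\nu_j\Big)^p.$$

Apply it with $p=1/L$, and then apply Hölder's inequality:

$$V_L(f,\rho)\le L^{1/L}\sum_{k=1}^rk^{-1/L}e_{k-1}(f)^{2/L}\le(L\Lambda_r)^{1/L}\mathcal E_L(f).$$

The inverse bound now follows from (7).

**Optimality.** Let $f(x)=\sum_{k\le r}k^{-L/2}[x_k]_+$ on $\mathbb R^r$. The matrix $P=\operatorname{diag}(1/k)$ solves (3), so $R_L(f)=\Lambda_r$. Coordinate subspaces give

$$e_{k-1}(f)^2\le\sum_{j\ge k}j^{-L}\le2k^{1-L}.$$

Hence $\mathcal E_L(f)\le2^{1/L}\Lambda_r^{1-1/L}$. ∎

### C.2 Proof of Theorem 5.2

Multiplying the layers by positive scalars with product one, and adjusting the biases, preserves the function. By the AM–GM inequality, the least cost reachable in this way is the geometric mean of the squared layer norms.

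**Upper bound.** By Theorem 4.2, $f$ has $\ell$-layer parameterizations with positive outer weights and cost arbitrarily close to $R_\ell(f)$. Their output before $c$ is added is nonnegative. It therefore passes unchanged through $L-\ell$ further ReLU layers of width one and weight one. Rescaling gives $R_{L,\ell}(f)\le R_\ell(f)^{\ell/L}$.

**Lower bound.** Let a deep network $\theta$, with layers $W_1,\dots,W_{L-1}$ and outer weights $a'$, represent $f$. Using entrywise absolute values, define

$$\tilde a^\top=|a'|^\top|W_{L-1}|\cdots|W_\ell|,\qquad\tilde f(x)=\tilde a^\top[W_{\ell-1}\cdots W_1x]_+.$$

After zero units are discarded, $\tilde f$ is a positive network. Call its matrix $\tilde M$. Theorem 4.2 and rescaling give

$$\Phi_\ell(\tilde M)^\ell=R_\ell(\tilde f)^\ell\le\|\tilde a\|^2\prod_{i<\ell}\|W_i\|_F^2\le\|a'\|^2\prod_{i<L}\|W_i\|_F^2\le C_L(\theta)^L.$$

Let $M$ come from a positive parameterization of $f$. It remains to show that $\Phi_\ell(M)\le\Phi_\ell(\tilde M)$.

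In either representation of $f$, the limit of $f(tx)/t$ as $t\to\infty$ is obtained by deleting all biases. Hence

$$0\le\sum_ka_k[w_k^\top x]_+\le\tilde f(x)\qquad\text{for all }x.\tag{11}$$

In particular, the middle term vanishes on the kernel of $\tilde M$, so each $m_k$ lies in the row space of $\tilde M$.

Let $P$ and $\tilde P$ solve (3) at depth $\ell$ for $M$ and $\tilde M$, and put $A=\tilde P^{1-\ell/2}$. Taking expectations in (11) at $x=AG$ and using (5) gives

$$\sum_k\|Am_k\|\le\sum_j\|A\tilde m_j\|=\operatorname{tr}\tilde P.$$

By (5) again, $P^{\ell/2}=\tilde P^{\ell/2-1}\sum_kAm_ku_k^\top$. Hölder's inequality, with $2/0=\infty$ when $\ell=2$, now gives

$$(\operatorname{tr}P)^{\ell/2}\le\big\|\tilde P^{\ell/2-1}\big\|_{S^{2/(\ell-2)}}\Big\|\sum_kAm_ku_k^\top\Big\|_{S^1}\le(\operatorname{tr}\tilde P)^{\ell/2}.$$

This proves the lower bound. The last claim of the theorem is (7) at depth $\ell$. ∎

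### C.3 Proof of Theorem 5.3

**The first layer.** For symmetric $S$, the map $(W_i,W_{i+1})\mapsto(e^{tS}W_i,W_{i+1}e^{-tS})$ preserves $f$. So does rescaling a single unit. Differentiating the penalty along these curves gives the usual balance conditions

$$W_iW_i^\top=W_{i+1}^\top W_{i+1}\quad(i\le L-2),\qquad a_k^2=(W_{L-1}W_{L-1}^\top)_{kk}.$$

Put $Q=W_1^\top W_1$. By the balance conditions, every layer has squared norm $\operatorname{tr}Q$, and

$$W^\top W=Q^{L-1},\qquad WW^\top=(W_{L-1}W_{L-1}^\top)^{L-1}.$$

A singular value decomposition of $W$ then gives $WQ^{2-L}W^\top=W_{L-1}W_{L-1}^\top$. The diagonal of this identity reads $w_k^\top Q^{2-L}w_k=a_k^2$.

So $a_k=0$ exactly when $w_k=0$, and the range of $Q$ is the row space of $M$. The nonzero units satisfy $(m_k^\top Q^{2-L}m_k)^{1/2}=a_k^2$, and

$$\sum_k\frac{m_km_k^\top}{a_k^2}=W^\top W=Q^{L-1}.$$

Thus $Q$ solves (3). By uniqueness $Q=P$, and $C_L(\theta)=\operatorname{tr}P=\Phi_L(M)$.

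**The converse.** Replacing $W_1$ by $W_1(I+\Delta)$ replaces $f(x_i)$ by $f(x_i+\Delta x_i)$. The objective is locally Lipschitz in $\Delta$ and has a local minimum at $\Delta=0$, so its Clarke subdifferential there contains zero. Let $r_i=f(x_i)-y_i$. The sum and chain rules [19, §2.3] give $g_i\in\partial f(x_i)$ with

$$\frac\eta LP=-\frac1n\sum_ir_i\,g_ix_i^\top.$$

This is the nonsmooth form of the identity in [16]. Since $P\ne0$, it implies $\mathrm{MSE}>0$.

Apply Lemma B.1 with a uniformly random index $i$, taking $Y=g_i$ and $\xi=-r_ix_i/\sqrt{\mathrm{MSE}}$. This yields

$$\hat C\succeq\frac{\eta^2}{L^2\,\mathrm{MSE}}\,P^2\succeq\frac{P^L}\kappa.$$

By Löwner–Heinz, $\hat C^{1/L}\succeq\kappa^{-1/L}P$. Taking traces gives $C_L(\theta)\le\kappa^{1/L}\operatorname{tr}\hat C^{1/L}$.

For any parameterization of $f$ with matrix $M'$, each $g_i$ equals $M'^\top\zeta_i$ for a vector $\zeta_i$ with entries in $[0,1]$. The matrix $\frac1n\sum_i\zeta_i\zeta_i^\top$ is feasible, so (4) gives

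$$\operatorname{tr}\hat C^{1/L}\le R_L(f)\le C_L(\theta)=\operatorname{tr}P.$$

In particular, $\kappa\ge1$. Finally,

$$\begin{aligned}\|\hat C^{1/L}-P\|_{S^1}&\le\operatorname{tr}\big(\hat C^{1/L}-\kappa^{-1/L}P\big)+(1-\kappa^{-1/L})\operatorname{tr}P\\&\le2(1-\kappa^{-1/L})\operatorname{tr}P\;\le\;\frac{2\log\kappa}L\operatorname{tr}P.\qquad∎\end{aligned}$$
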